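\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\title{\textit{t}-Affinity: A Short Proof of the Breakdown Bound for the \textit{t}-Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The breakdown point measures how much contamination an estimator can withstand. The main theorem of Chakraborty, Paul and Das on the \textit{t}-entropy says that the associated minimum divergence estimator has asymptotic breakdown point at least $1/2$ at the model. We prove this by one chain of four elementary inequalities, valid for every contaminating distribution. Two of the three original assumptions turn out to be unnecessary. The third is misprinted in the original paper, and we take it in the form used in the original proof. We also treat the printed form: we show that it suffices unless the model approaches the true density as the parameter diverges, and we give a counterexample of this exceptional kind.
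\end{abstract}

\section{Introduction}
A minimum divergence estimator selects the member of a parametric family that lies closest to the distribution of the data. If the divergence is well chosen, a minority of corrupted observations cannot carry the estimate off to infinity. \citet{cpd} introduced the $t$-entropy, derived a divergence from it, and stated this guarantee for the resulting $t$-estimator as their Theorem 2. This paper gives a simpler proof of that theorem.

\subsection{A Brief History of Breakdown in Minimum Divergence Estimation}
The breakdown point goes back to \citet{hampel}. \citet{beran} introduced minimum Hellinger distance estimation, and \citet{simpson} obtained the bound $1/2$ for it at the model. Simpson works with the affinity $\int\sqrt{hf}$. He bounds it below by discarding the contamination, and above by using the subadditivity of the square root.

\citet{lindsay} gave a $50\%$ breakdown result for a wider class of disparities. \citet{pb} treated general disparities under assumptions of asymptotic singularity on both the contamination and the model. \citet{roy23} carried their approach over to $S$-divergences, and \citet{roy26} give breakdown bounds for a still larger family.

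The proof of \citet{cpd} also follows Park and Basu. It splits the sample space along two sequences of sets and passes to the limit in the four resulting integrals. It then solves an auxiliary minimization problem and compares two limiting values of the divergence.

\paragraph{Motivation}
The $t$-divergence is generated by the convex, unbounded function $x\tan^{-1}(x)$. Subtracting this from $\pi x/2$ leaves $x\tan^{-1}(1/x)$, which is concave, increasing and bounded. The $t$-estimator therefore maximizes an affinity, and two fits can be compared directly, before any limit is taken. The plan of that comparison is Simpson's, and changing a generator by an affine function is a standard device \citep{lv}. What we add is the observation that, with the increment bound \eqref{inc} below, they replace the whole limiting argument.

Our contributions are the following.
\begin{itemize}
\item We prove the breakdown theorem with no splitting of the sample space, no limit of integrals and no assumption on the contamination. The entire argument consists of Section \ref{affinity} and the display \eqref{chain}.
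\item The same display gives an explicit bound that is uniform over all contaminating distributions.
\item We identify a misprint in assumption A3 of \citet{cpd}, and show in the appendices what does and does not follow from its literal reading.
\end{itemize}

\section{Background}
\subsection{Densities and the \textit{t}-Functional}
All densities and integrals are taken with respect to a fixed $\sigma$-finite measure, and we identify a distribution with its density. The \emph{overlap} of two densities is $\omega(f,g)=\int\min\{f,g\}$. The $t$-divergence is
\[
D_t(h\|f)=\int_{\{h>0\}} h\tan^{-1}\Big(\frac hf\Big)-\frac\pi4,
\]
where $\tan^{-1}(\infty)=\pi/2$. Given a family $\{f_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^p$, the $t$-functional $T(h)$ is a minimizer of $\theta\mapsto D_t(h\|f_\theta)$. If there are several minimizers, any one may be chosen.

\subsection{Breakdown Point and Assumptions}\label{assume}
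We work \emph{at the model} when the true density is $g=f_{\theta_0}$ for some $\theta_0\in\Theta$. For a level $\epsilon$ and contaminating densities $k_n$, put
\[
h_n=(1-\epsilon)g+\epsilon k_n,\qquad \theta_n=T(h_n).
\]
The functional \emph{breaks down} at level $\epsilon$ if $|\theta_n|\to\infty$ for some such sequence. The asymptotic breakdown point $\epsilon^*$ is the infimum of these levels. \citet{cpd} state that $\epsilon^*\ge1/2$ at the model under the following assumptions.
\begin{itemize}
\item[A1.] $\omega(g,k_n)\to0$.
\item[A2.] $\omega(f_\theta,k_n)\to0$ uniformly for bounded $\theta$.
\item[A3.] $\omega(f_{\theta_n},k_n)\to0$ if $|\theta_n|\to\infty$.
\end{itemize}
The $k_n$ in A3 is a misprint for $g$. The assumption should say that a diverging parameter moves the model away from the true density:
\begin{itemize}
\item[A3$'$.] $\omega(f_{\theta_n},g)\to0$ if $|\theta_n|\to\infty$.
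\end{itemize}
Indeed, their proof takes $A_n=\{g>\max(k_n,f_{\theta_n})\}$ and invokes A1 and A3 to assert that $\int_{A_n}f_{\theta_n}\to0$ and $\int_{A_n^c}g\to0$. The sum of these two integrals is at least $\omega(f_{\theta_n},g)$, so that step requires A3$'$. The corresponding assumption (BP2) of \citet{roy23} also has the form A3$'$. Finally, Appendix \ref{counter} shows that the statement is false with A3 as printed.

\section{Definition and Properties of the \textit{t}-Affinity}\label{affinity}
We first rewrite the divergence, and then record the only calculus that we need.

\begin{defn}
Let $\varphi(x)=x\tan^{-1}(1/x)$ for $x>0$, and let $\varphi(0)=0$. The $t$-affinity of an integrable function $u\ge0$ with a density $f$ is
\[
\rho(u,f)=\int_{\{f>0\}}f\,\varphi\Big(\frac uf\Big)=\int_{\{u>0\}}u\tan^{-1}\Big(\frac fu\Big).
\]
\end{defn}

Since $\tan^{-1}(x)+\tan^{-1}(1/x)=\pi/2$ on $[0,\infty]$, any two densities satisfy
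\begin{equation}\label{dual}
D_t(h\|f)=\frac\pi4-\rho(h,f).
\end{equation}

\begin{lem}\label{calc}
The function $\varphi$ is strictly increasing and strictly concave on $[0,\infty)$, and
\begin{equation}\label{inc}
\varphi(x+y)\le\varphi(x)+\frac\pi2\min\{y,1\}\qquad\text{for all }x,y\ge0.
\end{equation}
\end{lem}
\begin{proof}
We have $\varphi'(x)=\tan^{-1}(1/x)-x/(1+x^2)$ and $\varphi''(x)=-2/(1+x^2)^2$, so $\varphi'$ decreases strictly from $\pi/2$ to $0$. This gives the first two claims, and shows that $\varphi(x+y)-\varphi(x)\le\pi y/2$. This difference is also at most $1$, because $\tan^{-1}(s)\le s$ gives $0\le\varphi\le1$.
\end{proof}

\section{Application to the \textit{t}-Estimator}
\subsection{Existence and Consistency}
For completeness we first recover Theorem 1 of \citet{cpd}. The proof is the usual compactness argument, as in their paper and in \citet{beran}. It is not used in Section \ref{robust}.

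\begin{thm}
Suppose that $\Theta$ is compact, the family is identifiable, and $\theta\mapsto f_\theta(x)$ is continuous for almost every $x$. Then the following hold.
\begin{enumerate}
\item A minimizer $T(g)$ exists for every density $g$.
\item If this minimizer is unique and $\|g_n-g\|_1\to0$, then $T(g_n)\to T(g)$.
\item $T(f_\theta)=\theta$ for every $\theta\in\Theta$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) The map $\theta\mapsto\rho(g,f_\theta)=\int g\tan^{-1}(f_\theta/g)$ is continuous by dominated convergence, so it attains a maximum $M$.

(2) By Lemma \ref{calc}, $|\rho(g_n,f)-\rho(g,f)|\le\frac\pi2\|g_n-g\|_1$ for every $f$. Hence $\rho(g,f_{T(g_n)})\ge M-\pi\|g_n-g\|_1$, and every limit point of $T(g_n)$ equals $T(g)$.

(3) Jensen's inequality gives $\rho(g,f)\le\varphi\big(\int_{\{f>0\}}g\big)\le\varphi(1)=\rho(g,g)$. By the strictness in Lemma \ref{calc}, equality throughout forces $f=g$ almost everywhere. Now use identifiability.
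\end{proof}

\subsection{Robustness}\label{robust}
The main theorem says that a density which fits the contaminated data at least as well as $g$ does must overlap $g$ by a definite amount.

\begin{thm}\label{main}
Let $f,g,k$ be densities, let $0\le\epsilon<1/2$, and put $h=(1-\epsilon)g+\epsilon k$. If $D_t(h\|f)\le D_t(h\|g)$, then
\begin{equation}\label{overlap}
\omega(f,g)\ge\frac2\pi\big[\varphi(1-\epsilon)-\varphi(\epsilon)\big]>0.
\end{equation}
Consequently, under A3$'$ alone, the $t$-functional has $\epsilon^*\ge1/2$ at the model.
\end{thm}
\begin{proof}
We have
\begin{equation}\label{chain}
\varphi(1-\epsilon)\;\le\;\rho(h,g)\;\le\;\rho(h,f)\;\le\;\rho(\epsilon k,f)+\frac\pi2\,\omega(f,g)\;\le\;\varphi(\epsilon)+\frac\pi2\,\omega(f,g).
\end{equation}
Recall that $\varphi$ is increasing. The first inequality holds because $h/g\ge1-\epsilon$. The second is the hypothesis, by \eqref{dual}. For the third, use $h\le\epsilon k+g$, apply \eqref{inc} with $x=\epsilon k/f$ and $y=g/f$, and integrate against $f$. The fourth is Jensen's inequality, since $\epsilon k/f$ has mean at most $\epsilon$ under $f$. As $\epsilon<1-\epsilon$, we obtain \eqref{overlap}.

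At the model, $g$ is a candidate in the minimization that defines $\theta_n$. So \eqref{overlap} holds with $f=f_{\theta_n}$ for every $n$, and A3$'$ rules out $|\theta_n|\to\infty$.
\end{proof}

\begin{ex}
In the family $N(\theta,I_p)$ we have $\omega(f_\theta,f_{\theta_0})=2\Phi(-|\theta-\theta_0|/2)$, where $\Phi$ is the standard normal distribution function. Thus, for $\epsilon<1/2$, in every dimension and for every contamination,
\[
|T(h)-\theta_0|\le2\,\Phi^{-1}\Big(1-\frac{\varphi(1-\epsilon)-\varphi(\epsilon)}{\pi}\Big).
\]
\end{ex}

\begin{rem}
The same inequality shows that $1/2$ cannot be improved. Suppose that the $k_n$ belong to the family and satisfy A2, and let $\epsilon>1/2$. Exchanging the roles of $g$ and $k_n$ in \eqref{overlap} bounds $\omega(f_{\theta_n},k_n)$ away from zero. By A2, any sequence of minimizers $\theta_n$ then diverges.
\end{rem}

\section{Conclusion}
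Once the $t$-divergence is written as a constant minus an affinity, the breakdown theorem follows from monotonicity, one increment bound and Jensen's inequality. The true density has affinity at least $\varphi(1-\epsilon)$ with the contaminated data, while a density disjoint from it has affinity at most $\varphi(\epsilon)$. These two values cross at $\epsilon=1/2$. The behaviour of the contaminating sequence plays no part.

\appendix
\section*{Appendices}
The appendices concern only the misprint discussed in Section \ref{assume}. Theorem \ref{main} does not depend on them.

\section{Assumption A3 as Printed}
Read literally, A3 still prevents breakdown, unless the family comes back to $g$ at infinity.

\begin{thm}\label{literal}
Let $g=f_{\theta_0}$, and suppose that no sequence with $|t_n|\to\infty$ has $\|f_{t_n}-g\|_1\to0$. Then, under A3, there is no breakdown at any level $\epsilon<1$.
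\end{thm}
\begin{proof}
Write $b=1-\epsilon$ and $f=f_{\theta_n}$. Exchanging the two components of the mixture in the third step of \eqref{chain} gives
\[
\varphi(b)\le\rho(bg,f)+\frac\pi2\,\omega(f,k_n).
\]
Since $\varphi$ is concave and $\varphi''\le-1/2$ on $(0,1]$, we have
\[
\varphi(bx)\le\varphi(b)+b\varphi'(b)(x-1)-\frac{b^2}4(1-x)_+^2\qquad\text{for all }x\ge0.
\]
Put $x=g/f$ and integrate against $f$. The linear term contributes at most $0$. By the Cauchy--Schwarz inequality, $\int f\,(1-g/f)_+^2\ge\big(\int(f-g)_+\big)^2=\frac14\|f-g\|_1^2$. Combining these bounds yields
\[
b^2\,\|f_{\theta_n}-g\|_1^2\le8\pi\,\omega(f_{\theta_n},k_n).
\]
If $|\theta_n|\to\infty$, then A3 gives $\|f_{\theta_n}-g\|_1\to0$, contrary to the hypothesis.
\end{proof}

\section{Example from a Mixture Family}\label{counter}
We show that the extra hypothesis in Theorem \ref{literal} cannot be dropped, even if A1 and A2 hold. Let $u$ be a continuous Lebesgue density that is positive exactly on $(0,1)$. For $\theta\in\Theta=[0,\infty)$, put
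\[
g(x)=u(x+1),\qquad k_\theta(x)=u(x-\theta),\qquad \delta_\theta=\frac{\theta}{1+\theta^2},\qquad f_\theta=(1-\delta_\theta)g+\delta_\theta k_\theta.
\]
This family is identifiable and continuous in $\theta$, and $g=f_0$. Take the contaminating densities $k_n$, $n\ge2$. The overlap $\omega(f_\theta,k_n)$ vanishes if $|\theta-n|\ge1$, and is otherwise at most $\delta_\theta\le1/(n-1)$. Hence A1, A2 and the printed A3 all hold.

Fix any $\epsilon\in(0,1)$ and define
\[
R(\delta)=(1-\epsilon)\tan^{-1}\Big(\frac{1-\delta}{1-\epsilon}\Big)+\epsilon\tan^{-1}\Big(\frac\delta\epsilon\Big).
\]
If $|\theta-n|\ge1$, then $\rho(h_n,f_\theta)$ equals the first term of $R(\delta_\theta)$, which is at most $R(0)$. On the other hand, $\rho(h_n,f_n)=R(\delta_n)$. This exceeds $R(0)$ for large $n$, because $\delta_n\downarrow0$ and $R'(0)=1/(1+(1-\epsilon)^2)>0$. For such $n$, the continuous function $\theta\mapsto\rho(h_n,f_\theta)$ attains its maximum, and every maximizer lies in $(n-1,n+1)$. Thus $\theta_n\to\infty$, and breakdown occurs at every level $\epsilon\in(0,1)$.

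\end{document}
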